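# Convergence Rates of Henig Approximate Proper Solutions under Generic Quadratic Perturbations of Nonconvex Multiobjective Problems

Claude

*Autonomous unpublished manuscript*

This work deals with the speed at which approximate solutions of a multiobjective problem approach its efficient set. We consider a continuous mapping $h$ from a compact subset of $\mathbb R^n$ to $\mathbb R^p$, $p\ge2$, a closed convex pointed ordering cone with an interior point $q$, and the perturbations $h+(\frac b2|\cdot|^2-\langle a,\cdot\rangle)q$. Let $C$ be any nonempty set of nonzero elements of the cone. We prove that, for Lebesgue almost every $(a,b)$, the Henig $(C,\varepsilon)$-proper efficient solutions of the perturbed problem converge to its efficient set in the Hausdorff distance at the rate $\varepsilon^{1/(2p)}$, up to a logarithmic factor. If the feasible set is convex and $h$ is the difference of two continuous cone-convex mappings, the second one defined on all of $\mathbb R^n$, the exponent improves to $1/(p+1)$. The same exponents govern error bounds, the density of Henig proper solutions and the effect of uniform errors in the objective. The exponent $1/(p+1)$ is optimal whenever $n\ge p$, and $1/(2p)$ is the best exponent valid for all $n$. No rate holds in general if the quadratic term is omitted.

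*Keywords:* Vector optimization, proper ε-efficiency, error bound, density theorem, difference of vector mappings, generic perturbation, cap covering

*2020 Mathematics Subject Classification:* 90C29, 90C26, 90C31, 52A41

## 1. Introduction

The efficient set of a multiobjective problem can rarely be computed exactly. In practice it is replaced by a set of approximate solutions, by the solutions with bounded trade-offs, or by the efficient set of a problem with inexact or discretized data. Each replacement depends on a precision $\varepsilon$, and it is useful only if it is close to the efficient set when $\varepsilon$ is small.

Several qualitative results of this kind are known. The density theorems of Arrow, Barankin and Blackwell [1] and Henig [13] approximate efficient points by proper efficient ones. Gutiérrez, Huerga, Jiménez and Novo [10] introduced the Henig $(C,\varepsilon)$-proper efficient solutions in order to obtain a surrogate of the whole efficient set. They showed that the limit behavior is suitable when $C$ is a base of the ordering cone, and that it can be bad when $C$ is a singleton (see [10, Theorems 3.8 and 3.9, Example 3.10]). This study was continued in [11]. These results do not say how small $\varepsilon$ must be in order to reach a given accuracy.

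Such an estimate amounts to an error bound. Error bounds have been studied for linear objectives, and under strong convexity or related growth conditions (see [12, 15, 22]). For general problems, there are density and Baire category theorems on well-posedness and stability (see [19, 23, 24]), which do not give rates. The scalar case suggests that more is true. By Alexandrov's theorem applied to the conjugate, almost every linear perturbation of a continuous function on a compact subset of $\mathbb R^n$ has quadratic growth, so its $\varepsilon$-minimizers converge at the rate $\varepsilon^{1/2}$.

In this work we obtain the counterpart of this fact for $p\ge2$ objectives. We add to a continuous objective on a compact set the term $(\frac b2|x|^2-\langle a,x\rangle)q$, where $q$ is a fixed interior point of the ordering cone. This term can be arbitrarily small, and for $b>0$ it is, up to a constant, the one used by proximal methods (see [4]). For almost every $(a,b)$, the replacements mentioned above converge to the efficient set of the perturbed problem with a Hölder rate whose exponent depends only on $p$. Up to a logarithmic factor, the exponent is $1/(2p)$ in general, and $1/(p+1)$ for the problems with difference of vector mappings considered in [10], when the feasible set is compact and convex and the mappings are continuous and cone-convex. To the best of our knowledge, no rate was available for either class.

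The proofs combine two ingredients. The first one is a margin that measures how far a ball of the decision space is from containing an efficient solution, and that is strictly monotone along a suitable line of parameters. This is in the spirit of the isolation lemma [17] and of the gap estimates in [3]. The second one is a bound for the size of the graph of an approximate subdifferential. In the general case it follows from Minty's parametrization [16]. For differences of convex mappings we adapt the cap covering method of Ewald, Larman and Rogers [6] (see also [2]), which was applied to exact subgradients of differences of convex functions in [7, 18].

The paper is structured as follows. Section 2 fixes the setting and introduces one quantity that controls all the approximations of the efficient set. In Section 3 we estimate this quantity for continuous problems (Theorem 3.4). In Section 4 we deal with differences of vector mappings (Theorem 4.2) and derive the consequences of both theorems. Finally, in Section 5 we show that $1/(p+1)$ is optimal for every $n\ge p$, that no exponent larger than $1/(2p)$ is valid in all dimensions $n$, and that the quadratic term cannot be dropped.

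## 2. Preliminaries

Let $X=\mathbb R^n$ and $Y=\mathbb R^p$, $p\ge2$. We denote the Euclidean norm by $|\cdot|$, the closed Euclidean balls by $\mathbb B(c,r)$, the Hausdorff distance by $d_H$ and the Lebesgue outer measure by $\operatorname{vol}$. For a bounded subset $F$ of a Euclidean space, $N(F,r)$ is the least number of balls of radius $r$ that cover $F$. If $\operatorname{diam}F\le Kr$, then $N(F,r)$ is bounded in terms of $K$ and the dimension.

The space $Y$ is ordered by a closed convex pointed cone $D$ with nonempty interior. Its positive polar cone is $D^+$. We fix $q\in\operatorname{int}D$ and $\xi\in\operatorname{int}D^+$ with $\langle\xi,q\rangle=1$, and we write
$$\Delta:=\{\mu\in D^+:\langle\mu,q\rangle=1\},\qquad B_\xi:=\{d\in D:\langle\xi,d\rangle=1\}.$$
Both sets are compact and convex. We use the scalarization functional (see [8, 9])
$$\varphi(y):=\min\{t\in\mathbb R:y\le_Dtq\}=\max_{\mu\in\Delta}\langle\mu,y\rangle .$$
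It is sublinear, and
$$\varphi(y+tq)=\varphi(y)+t,\qquad -D=\{\varphi\le0\},\qquad-\operatorname{int}D=\{\varphi<0\}.$$
We endow $Y$ with the norm $\|y\|:=\max\{\varphi(y),\varphi(-y)\}$, for which $\varphi$ and $\xi$ are 1-Lipschitz. Moreover, $Z:=\ker\xi$, and $Py:=y-\langle\xi,y\rangle q$ is the projection onto $Z$ along $q$. Since $\varphi>0$ on $Z\setminus\{0\}$, we can identify $Z$ with the Euclidean space $\mathbb R^{p-1}$ in such a way that
$$\varphi(z)\ge|z|,\quad\forall z\in Z.\tag{1}$$

Throughout the paper, $S\subset X$ is nonempty and compact, $h:S\to Y$ is continuous, and we study the problem
$$\operatorname{Min}_D\{h(x):x\in S\}.\tag{$\mathcal P$}$$
Given a convex cone $D'$, the set $\mathrm E(h,S,D')$ consists of the points $x\in S$ such that $(h(S)-h(x))\cap(-D')\subset\{0\}$. The efficient set of $(\mathcal P)$ is $\mathrm E(h,S,D)$.

Let $\mathcal G$ be the family of convex cones $D'\ne Y$ with $D\setminus\{0\}\subset\operatorname{int}D'$. The set of Henig proper efficient solutions is $\mathrm{He}(h,S,D):=\bigcup_{D'\in\mathcal G}\mathrm E(h,S,D')$. Next we recall the approximate concept of [10], for the sets $C$ that we need.

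**Definition 2.1.** Let $\emptyset\ne C\subset D\setminus\{0\}$ and $\varepsilon>0$. A point $x\in S$ is a Henig $(C,\varepsilon)$-proper efficient solution of $(\mathcal P)$, denoted by $x\in\mathrm{He}(h,S,C,\varepsilon)$, if there exists $D'\in\mathcal G$ such that
$$(h(S)-h(x)+\varepsilon C)\cap(-\operatorname{int}D')=\emptyset .$$

We also consider the merit function and its sublevel sets
$$\theta_h(x):=\sup_{x'\in S}\{-\varphi(h(x')-h(x))\},\qquad \mathrm W(h,\varepsilon):=\{x\in S:\theta_h(x)\le\varepsilon\}.$$
Thus $x\in\mathrm W(h,\varepsilon)$ if and only if $(h(S)-h(x)+\varepsilon q)\cap(-\operatorname{int}D)=\emptyset$. This is the weak version of the approximate efficiency of Kutateladze [14], and $\mathrm W(h,0)$ is the weak efficient set.

For $\varepsilon>0$ we define the dilating cone
$$D_\varepsilon:=\{y\in Y:y+\varepsilon\langle\xi,y\rangle q\in D\}.$$
It is closed and convex, it belongs to $\mathcal G$, and $\xi$ is positive on $D_\varepsilon\setminus\{0\}$. These cones increase with $\varepsilon$. For $D=\mathbb R^p_+$, efficiency with respect to $D_\varepsilon$ is the usual way of imposing a bound of order $1/\varepsilon$ on the trade-offs.

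**Lemma 2.2.** *Let $\tilde h:S\to Y$ have compact range, $x_0\in S$ and $\varepsilon>0$. There exists $\tilde x\in\mathrm E(\tilde h,S,D_\varepsilon)$ such that $y:=\tilde h(\tilde x)-\tilde h(x_0)$ satisfies $\varphi(y)\le\varepsilon\|y\|$.*

**Proof.** Choose $\tilde x$ such that $\tilde h(\tilde x)$ minimizes $\xi$ on the compact set $\tilde h(S)\cap(\tilde h(x_0)-D_\varepsilon)$. Then $\tilde x\in\mathrm E(\tilde h,S,D_\varepsilon)$. Moreover $y\in-D_\varepsilon$, which means that $\varphi(y)\le-\varepsilon\langle\xi,y\rangle$. □

The following notion allows us to handle all the approximations of the efficient set at once.

**Definition 2.3.** Let $\varepsilon>0$. A set $A\subset S$ is an *$\varepsilon$-surrogate* for $h$ if there exists $\tilde h:S\to Y$ with compact range such that $\sup_S\|\tilde h-h\|\le\varepsilon$ and
$$\mathrm E(\tilde h,S,D_\varepsilon)\subset A\subset\mathrm W(\tilde h,\varepsilon).$$
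We denote
$$e(h,\varepsilon):=\sup\{d_H(A,\mathrm E(h,S,D)):A\text{ is an $\varepsilon$-surrogate for }h\}.$$

The function $e(h,\cdot)$ is nondecreasing and bounded by $\operatorname{diam}S$.

**Remark 2.4.** (a) The sets $\mathrm E(h,S,D_\varepsilon)$, $\mathrm E(h,S,D)$ and $\mathrm W(h,\varepsilon)$ are $\varepsilon$-surrogates. So is $\mathrm E(\tilde h,S,D)$, for every $\tilde h$ as in Definition 2.3.

(b) Let $c\in C\subset D\setminus\{0\}$. By [10, Theorem 3.6(f)] and the inequality $c\le_D\varphi(c)q$,
$$\mathrm{He}(h,S,D)\subset\mathrm{He}(h,S,C,\varepsilon)\subset\mathrm W(h,\varphi(c)\varepsilon).$$
Hence $\mathrm{He}(h,S,C,\varepsilon)$ is a $\varphi(c)\varepsilon$-surrogate.

(c) Every $\varepsilon$-surrogate is contained in $\mathrm W(h,3\varepsilon)$, since $|\theta_{\tilde h}-\theta_h|\le2\varepsilon$.

Finally, for $(a,b)\in X\times\mathbb R$ and $R\ge1$ we write
$$h_{a,b}(x):=h(x)+\Big(\frac b2|x|^2-\langle a,x\rangle\Big)q,\qquad\Omega_R:=\{(a,b):|a|\le R,\ |b|\le R\}.$$
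Adding a constant vector to the objective changes none of the solution sets above.

## 3. Limit behavior under quadratic perturbations

In this section we estimate $e(h_{a,b},\varepsilon)$ without any assumption on $h$ besides continuity. The main tool is the following quantity.

**Definition 3.1.** Let $c\in S$ and $r>0$. The *margin* of $h$ on $\mathbb B(c,r)$ is
$$M(h,c,r):=\min_{x\in S\cap\mathbb B(c,r)}\ \sup\{-\varphi(h(x')-h(x)):x'\in S,\ |x'-c|\ge2r\},$$
where $\sup\emptyset=-\infty$.

A negative margin means that some feasible point of the ball is not dominated by any distant point. The next lemma shows that the approximation can fail only if some margin is close to zero, and that a quadratic term moves the margin at a definite speed.

**Lemma 3.2.** *Let $r>0$.*

(a) *For all $c\in S$ and $t\ge0$,*
$$M\big(h+\tfrac t2|\cdot-c|^2q,\,c,\,r\big)\le M(h,c,r)-\tfrac32tr^2 .$$

(b) *Let $\varepsilon\in(0,1]$ and $H\ge\operatorname{diam}h(S)$, and let $\mathcal N\subset S$ be such that the balls $\mathbb B(c,r)$, $c\in\mathcal N$, cover $S$. If $e(h,\varepsilon)>3r$, then there exists $c\in\mathcal N$ such that*
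$$\mathbb B(c,r)\cap\mathrm W(h,3\varepsilon)\ne\emptyset,\qquad-(H+4)\varepsilon\le M(h,c,r)\le3\varepsilon .\tag{2}$$

**Proof.** (a) For the points $x,x'$ in Definition 3.1, the added term increases $\varphi(h(x')-h(x))$ by $\frac t2(|x'-c|^2-|x-c|^2)\ge\frac32tr^2$.

(b) Suppose that no $c\in\mathcal N$ satisfies (2). Let $A$ be an $\varepsilon$-surrogate, with associated mapping $\tilde h$. Take $x\in\mathrm W(h,3\varepsilon)$ and $c\in\mathcal N$ with $x\in\mathbb B(c,r)$. Since $M(h,c,r)\le\theta_h(x)\le3\varepsilon$, we must have $M(h,c,r)<-(H+4)\varepsilon$. Thus there exists $x_0\in S$ such that
$$\varphi(h(x')-h(x_0))>(H+4)\varepsilon,\quad\forall x'\in S,\ |x'-c|\ge2r.\tag{3}$$
Let $\tilde x\in\mathrm E(\tilde h,S,D_\varepsilon)\subset A$ and $y$ be given by Lemma 2.2. Then
$$\varphi(h(\tilde x)-h(x_0))\le\varphi(y)+2\varepsilon\le\varepsilon(H+2\varepsilon)+2\varepsilon\le(H+4)\varepsilon .$$
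By (3) we obtain $|\tilde x-c|<2r$, and so $\operatorname{dist}(x,A)\le3r$.

Therefore, every point of $\mathrm W(h,3\varepsilon)$ is within distance $3r$ of every $\varepsilon$-surrogate. By Remark 2.4(c), any two $\varepsilon$-surrogates are at Hausdorff distance at most $3r$. As $\mathrm E(h,S,D)$ is one of them, $e(h,\varepsilon)\le3r$, which is a contradiction. □

For $R\ge1$ and $r\in(0,1]$, let $\Gamma_R(r)$ be the set of pairs $(x,v)\in S\times X$ such that $|v|\le R(1+\max_S|\cdot|)$ and
$$\varphi(h(x')-h(x))\ge\langle v,x'-x\rangle-\frac R2|x'-x|^2-r^2,\quad\forall x'\in S.\tag{4}$$
It is the graph of an approximate weak proximal subdifferential of $h$ in the direction $q$. The next result reduces our problem to an estimate of its size.

**Proposition 3.3.** *Let $\kappa\ge2$. Suppose that*
$$\sup_{0<r\le1}\ r^{\,n+\kappa-2}\,N(\Gamma_R(r),r)<\infty,\quad\forall R\ge1.\tag{5}$$

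(a) *For each $R\ge1$ there exists $K>0$ such that*
$$\operatorname{vol}\{(a,b)\in\Omega_R:e(h_{a,b},\varepsilon)>r\}\le K\frac{\varepsilon}{r^\kappa},\quad\forall\varepsilon>0,\ \forall r\in(0,1].$$

(b) *For almost every $(a,b)\in X\times\mathbb R$ and every $\eta>0$,*
$$e(h_{a,b},\varepsilon)=O\Big(\big(\varepsilon\log^{1+\eta}(1/\varepsilon)\big)^{1/\kappa}\Big)\quad\text{as }\varepsilon\downarrow0 .$$

**Proof.** (a) It is enough to bound the measure of the set where $e(h_{a,b},\varepsilon)>3r$. We may assume $3\varepsilon\le r^2$, since otherwise $\varepsilon/r^\kappa\ge1/3$ and the bound is trivial.

Let $H$ be the maximum of $\operatorname{diam}h_{a,b}(S)$ over $\Omega_R$. Let $\mathcal N$ be a maximal subset of $S$ whose mutual distances are greater than $r$. The balls $\mathbb B(c,r)$, $c\in\mathcal N$, cover $S$, and each ball of radius $2r$ contains at most $5^n$ points of $\mathcal N$. Cover $\Gamma_R(r)$ by $N:=N(\Gamma_R(r),r)$ balls of radius $r$ with centers $(x_i,v_i)$, and define
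$$U_c:=\bigcup_{i:\,|x_i-c|\le2r}\mathbb B(v_i,(R+1)r),\quad c\in\mathcal N .$$
Then
$$\sum_{c\in\mathcal N}\operatorname{vol}U_c\le5^n(R+1)^n\operatorname{vol}(\mathbb B(0,1))\,r^nN.\tag{6}$$

Suppose that $(a,b)\in\Omega_R$ and $e(h_{a,b},\varepsilon)>3r$. Let $c$ be given by Lemma 3.2(b) applied to $h_{a,b}$, and take $x\in\mathbb B(c,r)\cap\mathrm W(h_{a,b},3\varepsilon)$. For all $x'\in S$,
$$-r^2\le\varphi(h_{a,b}(x')-h_{a,b}(x))=\varphi(h(x')-h(x))-\langle a-bx,x'-x\rangle+\frac b2|x'-x|^2 .$$
Hence $(x,a-bx)\in\Gamma_R(r)$. As $|x-c|\le r$ and $|b|\le R$, it follows that $a-bc\in U_c$. Thus $(a,b)$ belongs to the closed set
$$\Theta_c:=\{(a,b):a-bc\in U_c,\ -(H+4)\varepsilon\le M(h_{a,b},c,r)\le3\varepsilon\}.$$

The change of variables $(a,b)\mapsto(w,b):=(a-bc,b)$ preserves the measure. Up to a constant vector,
$$h_{w+bc,\,b}=h-\langle w,\cdot\rangle q+\frac b2|\cdot-c|^2q .$$
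By Lemma 3.2(a), for each fixed $w$ the set $\{b:(w+bc,b)\in\Theta_c\}$ has diameter at most $(H+7)\varepsilon/r^2$. By Fubini's theorem,
$$\operatorname{vol}\Theta_c\le(H+7)\,\varepsilon\,r^{-2}\operatorname{vol}U_c .$$
Summing over $c$ and using (6) and (5), we obtain (a).

(b) Fix $R$ and $\eta$, and let $\varepsilon_k:=2^{-\kappa k}k^{-1-\eta}$. By (a) and the Borel–Cantelli lemma, almost every $(a,b)\in\Omega_R$ satisfies $e(h_{a,b},\varepsilon_k)\le2^{-k}$ for all large $k$. If $\varepsilon_{k+1}<\varepsilon\le\varepsilon_k$, then $\log(1/\varepsilon)\ge k$, and so
$$\varepsilon\log^{1+\eta}(1/\varepsilon)\ge2^{-\kappa-1-\eta}\,2^{-\kappa k}.$$
The estimate follows because $e(h_{a,b},\cdot)$ is nondecreasing. To finish, let $R$ and $1/\eta$ run over the positive integers. □

**Theorem 3.4.** *Let $S\subset\mathbb R^n$ be nonempty and compact and let $h:S\to\mathbb R^p$ be continuous. Then statements (a) and (b) of Proposition 3.3 hold with $\kappa=2p$. In particular, for almost every $(a,b)$,*
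$$e(h_{a,b},\varepsilon)=O\Big(\big(\varepsilon\log^2(1/\varepsilon)\big)^{1/(2p)}\Big)\quad\text{as }\varepsilon\downarrow0 .$$

**Proof.** Fix $R\ge1$. Take $(x_1,v_1),(x_2,v_2)\in\Gamma_R(r)$, put $u_i:=v_i+(R+1)x_i$, and suppose that
$$\|Ph(x_1)-Ph(x_2)\|\le r^2,\qquad|u_1-u_2|\le r.\tag{7}$$
For $y:=h(x_2)-h(x_1)$ we have
$$\varphi(y)+\varphi(-y)=\varphi(Py)+\varphi(-Py)\le2r^2 .$$
We write (4) for $(x_1,v_1)$ with $x'=x_2$, and for $(x_2,v_2)$ with $x'=x_1$. Adding both inequalities gives
$$\langle v_2-v_1,x_2-x_1\rangle\ge-R|x_2-x_1|^2-4r^2 .$$
Therefore
$$|x_2-x_1|^2-4r^2\le\langle u_2-u_1,x_2-x_1\rangle\le r|x_2-x_1| .$$
It follows that $|x_2-x_1|\le3r$ and $|v_2-v_1|\le(3R+4)r$.

The pair $(Ph(x),v+(R+1)x)$ ranges over a subset of $Z\times X$ that is bounded independently of $r$. Hence $\Gamma_R(r)$ splits into $O(r^{-2(p-1)-n})$ parts on each of which (7) holds. Each part has diameter $O(r)$, so (5) holds with $\kappa=2p$. □

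**Remark 3.5.** Since $\Gamma_R(r)$ lies in a fixed bounded subset of $\mathbb R^{2n}$, condition (5) also holds with $\kappa=n+2$. This is better than Theorem 3.4 when $n<2p-2$.

## 4. Optimization problems with difference of vector mappings

In this section the objective is the difference of two $D$-convex mappings. Recall that, since $D$ is closed, a mapping $f$ is $D$-convex on a convex set if and only if $\langle\mu,f\rangle$ is convex on that set for all $\mu\in D^+$.

For a real function $G$ on a set $U\subset\mathbb R^m$, we denote by $\partial_\delta G(u)$ the $\delta$-subdifferential (see [5]), that is, the set of all $\eta$ such that
$$G(u')\ge G(u)+\langle\eta,u'-u\rangle-\delta,\quad\forall u'\in U.$$
We need the following lemma. It is a version for approximate subgradients of the estimates in [7, 18], and its proof adapts the covering argument of [6].

**Lemma 4.1.** *Let $G_1,G_2$ be real convex functions on a convex set $U\subset\mathbb R^m$, and let $\Lambda>0$ and $r\in(0,1]$. The set*
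$$T:=\{(u,\eta_1-\eta_2):u\in U,\ \eta_i\in\partial_{r^2}G_i(u),\ |u|,|\eta_1|,|\eta_2|\le\Lambda\}$$
*satisfies $N(T,r)\le Kr^{-m}$, where $K$ depends only on $m$ and $\Lambda$.*

**Proof.** Assume $T\ne\emptyset$. Replace $G_i$ by the supremum of its affine minorants with slope in $\mathbb B(0,\Lambda)$. The $r^2$-subgradients of norm at most $\Lambda$ remain $r^2$-subgradients. So we may suppose that $G_1$ and $G_2$ are convex and $\Lambda$-Lipschitz on $\mathbb R^m$.

Put $G_3:=\frac12|\cdot|^2$, $G:=G_1+G_2+G_3$ and $\delta:=2r^2$. For $u\in\mathbb B(0,\Lambda)$, define
$$d_u(\eta):=G(u)+G^*(\eta)-\langle u,\eta\rangle\ge0,\qquad V_u:=\partial_\delta G(u)=\{d_u\le\delta\},$$
where $G^*$ is the conjugate of $G$. It is finite, because $G$ is strongly convex.

The set $V_u$ is closed and convex. By strong convexity, it contains the ball of radius $2r$ centered at any exact subgradient of $G$ at $u$. Testing the subgradient inequality at $u+\eta/|\eta|$ shows that $V_u\subset\mathbb B(0,3\Lambda+3)$.

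Let $y_u$ be the centroid of $V_u$. It is classical that $-(V_u-y_u)\subset m(V_u-y_u)$ (see [20, Section 2.3]). Hence, writing
$$Q_u:=\frac{V_u-V_u}{2m+2},$$
we have
$$y_u+2Q_u\subset V_u.\tag{8}$$
The sets $y_u+Q_u$ lie in $\mathbb B(0,3\Lambda+3)$ and contain balls of a common radius. So there is a maximal pairwise disjoint family of them, and it is finite. Let it correspond to $u_1,\dots,u_J$. Then
$$\sum_{j=1}^J\operatorname{vol}Q_{u_j}\le\operatorname{vol}\mathbb B(0,3\Lambda+3).\tag{9}$$
For each $j$ and $i=1,2$, fix an exact subgradient $\zeta_{ij}$ of $G_i$ at $u_j$.

Let $u,\eta_1,\eta_2$ be as in the definition of $T$. Put $\eta_3:=u$ and $\eta:=\eta_1+\eta_2+\eta_3$, so that $\eta\in V_u$. By maximality, there exist $j$ and $y\in(y_u+Q_u)\cap(y_{u_j}+Q_{u_j})$.

The function $\ell:=d_{u_j}-d_u$ is affine. It satisfies $\ell\ge-\delta$ on $V_u$, and $\ell(y)\le\delta$ because $y\in V_{u_j}$. By (8), the point $y+(y-\eta)/(2m+2)$ belongs to $V_u$. Evaluating $\ell$ at this point, we obtain
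$$\ell(\eta)\le\ell(y)+(2m+2)(\ell(y)+\delta)\le(4m+5)\delta .$$

Consider the nonnegative gaps $g_i(u',\eta'):=G_i(u')+G_i^*(\eta')-\langle u',\eta'\rangle$, and let $\lambda:=4m+6$. We have
$$\sum_{i=1}^3g_i(u_j,\eta_i)=\sum_{i=1}^3g_i(u,\eta_i)+\ell(\eta)\le\lambda\delta .$$
Thus each term on the left is at most $\lambda\delta$. For $i=3$ this gives
$$|u-u_j|\le2\sqrt\lambda\,r.\tag{10}$$
For $i=1,2$, the convexity of $g_i(u_j,\cdot)$ gives $\zeta_{ij}+(\eta_i-\zeta_{ij})/\lambda\in\partial_\delta G_i(u_j)$. Adding exact subgradients of the other two summands of $G$, we see that
$$\zeta_{1j}+\zeta_{2j}+u_j+\frac{\eta_i-\zeta_{ij}}\lambda\in V_{u_j},\quad i=1,2 .$$
By subtraction,
$$\eta_1-\eta_2\in\zeta_{1j}-\zeta_{2j}+F_j,\qquad F_j:=\lambda(V_{u_j}-V_{u_j}).\tag{11}$$

The set $F_j$ is convex and contains $\mathbb B(0,r)$. The balls of radius $r/2$ centered at the points of a maximal subset of $F_j$ with mutual distances greater than $r$ are disjoint and lie in $2F_j$. Hence
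$$N(F_j,r)\le\frac{\operatorname{vol}(2F_j)}{\operatorname{vol}\mathbb B(0,r/2)} .$$
By (9), $\sum_jN(F_j,r)\le K'r^{-m}$, with $K'$ depending only on $m$ and $\Lambda$. The result follows from (10) and (11). □

**Theorem 4.2.** *Let $S\subset\mathbb R^n$ be nonempty, compact and convex, and let $h=f-g$, where $f:S\to\mathbb R^p$ is continuous and $D$-convex and $g:\mathbb R^n\to\mathbb R^p$ is $D$-convex. Then statements (a) and (b) of Proposition 3.3 hold with $\kappa=p+1$. In particular, for almost every $(a,b)$,*
$$e(h_{a,b},\varepsilon)=O\Big(\big(\varepsilon\log^2(1/\varepsilon)\big)^{1/(p+1)}\Big)\quad\text{as }\varepsilon\downarrow0 .$$

**Proof.** The mapping $g$ is continuous, since $D^+$ spans $\mathbb R^p$. Fix $R\ge1$. As $\xi\in\operatorname{int}D^+$ and $\Delta$ is compact, there exists $L>0$ such that $L\xi-\Delta\subset D^+$. Define
$$\gamma:=L\langle\xi,g\rangle+\frac R2|\cdot|^2,\qquad f_0:=h+\gamma q .$$
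For each $\mu\in\Delta$, the function
$$\langle\mu,f_0\rangle=\langle\mu,f\rangle+\langle L\xi-\mu,g\rangle+\frac R2|\cdot|^2$$
is convex and continuous on $S$. The function $\gamma$ is strongly convex on $X$ with modulus $R$, and its subgradients at points of $S$ are uniformly bounded.

Let $(x,v)\in\Gamma_R(r)$ and let $s$ be a subgradient of $\gamma$ at $x$. By (4) and strong convexity, for all $x'\in S$,
$$\varphi(f_0(x')-f_0(x))=\varphi(h(x')-h(x))+\gamma(x')-\gamma(x)\ge\langle v+s,x'-x\rangle-r^2 .$$
This step is a scalarized form of the necessary condition in [10, Theorem 5.2]. By the minimax theorem [21] on $S\times\Delta$, there exists $\mu\in\Delta$ such that
$$\langle\mu,f_0(x')-f_0(x)\rangle\ge\langle v+s,x'-x\rangle-r^2,\quad\forall x'\in S.\tag{12}$$

Consider on $U:=S\times Z\subset\mathbb R^{n+p-1}$ the convex functions
$$G_1(x',z'):=\varphi(f_0(x')-z'),\qquad G_2(x',z'):=\gamma(x').$$
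Put $z:=Pf_0(x)$. Since $f_0(x)-z$ is a multiple of $q$, we have $G_1(x,z)=\langle\mu,f_0(x)-z\rangle$. By (12), for all $(x',z')\in U$,
$$G_1(x',z')\ge\langle\mu,f_0(x')-z'\rangle\ge G_1(x,z)+\langle v+s,x'-x\rangle-\langle\mu,z'-z\rangle-r^2 .$$
Therefore
$$\eta_1:=(v+s,-\mu|_Z)\in\partial_{r^2}G_1(x,z),\qquad\eta_2:=(s,0)\in\partial_{r^2}G_2(x,z).$$

The vectors $(x,z)$, $\eta_1$ and $\eta_2$ are bounded by a constant $\Lambda$ that does not depend on $r$ or $(x,v)$. As $\eta_1-\eta_2=(v,-\mu|_Z)$, the set $\Gamma_R(r)$ is contained in a coordinate projection of the set $T$ of Lemma 4.1, with $m=n+p-1$. Hence $N(\Gamma_R(r),r)\le Kr^{-(n+p-1)}$, which is (5) with $\kappa=p+1$. □

Theorem 4.2 covers, in particular, all objectives with a Lipschitz derivative on a neighborhood of a compact convex set $S$, by taking as $g$ a large multiple of $|\cdot|^2q$.

In the next result we collect the consequences of Theorems 3.4 and 4.2.

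**Corollary 4.3.** *Let $\kappa=2p$ under the assumptions of Theorem 3.4, and $\kappa=p+1$ under those of Theorem 4.2. For almost every $(a,b)$, the mapping $u:=h_{a,b}$ and its efficient set $E:=\mathrm E(u,S,D)$ have the following property. For each $\nu\in(0,1/\kappa)$ there exists $K>0$ such that, for all $\varepsilon>0$:*

(a) *$d_H(\mathrm{He}(u,S,C,\varepsilon),E)\le K(\varphi(c)\varepsilon)^\nu$, whenever $c\in C\subset D\setminus\{0\}$.*

(b) *$\operatorname{dist}(x,E)\le K\theta_u(x)^\nu$, for all $x\in S$.*

(c) *$d_H(\mathrm E(u,S,D_\varepsilon),E)\le K\varepsilon^\nu$.*

(d) *$d_H(\mathrm E(\tilde u,S,D),E)\le K\varepsilon^\nu$, for every continuous $\tilde u:S\to Y$ with $\sup_S\|\tilde u-u\|\le\varepsilon$.*

(e) *If $h$ is Lipschitz on $S$, then $d_H(\mathrm E(u,S',D),E)\le K\varepsilon^\nu$, for every finite set $S'\subset S$ with $d_H(S',S)\le\varepsilon$.*

*Moreover, the weak efficient set $\mathrm W(u,0)$ is the closure of $\mathrm{He}(u,S,D)$.*

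**Proof.** Since $e(u,\cdot)$ is bounded, for almost every $(a,b)$ and each $\nu$ we have $e(u,\varepsilon)\le K\varepsilon^\nu$ for all $\varepsilon>0$. Parts (a), (c) and (d) follow from Remark 2.4. For (b), use the surrogate $\mathrm W(u,\varepsilon)$ and let $\varepsilon\downarrow\theta_u(x)$.

For (e), let $\pi:S\to S'$ be a nearest point mapping and let $L>0$ be a Lipschitz constant of $u$. The mapping $u\circ\pi$ has finite range, and $\sup_S\|u\circ\pi-u\|\le L\varepsilon$. Hence
$$\mathrm E(u\circ\pi,S,D)=\pi^{-1}(\mathrm E(u,S',D))$$
is an $L\varepsilon$-surrogate. Its Hausdorff distance to $\mathrm E(u,S',D)$ is at most $\min\{\varepsilon,\operatorname{diam}S\}$, and (e) follows by enlarging $K$.

Finally, $\mathrm W(u,0)$ is closed and contains $\mathrm{He}(u,S,D)$, so the last assertion follows from (b) and (c). □

**Remark 4.4.** Part (a) shows that the bad limit behavior in [10, Example 3.10] is exceptional. After almost every perturbation of our family, all the sets $C\subset D\setminus\{0\}$ give the same limit, singletons included. Part (c) is a density theorem for Henig proper solutions with a rate, and it holds in the decision space.

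## 5. Optimality of the exponents

The lower bounds of this section hold for every cone $D$. They already occur for the set $C=B_\xi$ proposed in [10]. We denote
$$e_0(h,\varepsilon):=\sup\{\operatorname{dist}(x,\mathrm E(h,S,D)):x\in\mathrm{He}(h,S,B_\xi,\varepsilon)\}.$$
Since $q\in B_\xi$, Remark 2.4(b) gives $e_0(h,\varepsilon)\le e(h,\varepsilon)$.

All our examples have the following form. The variable is $x=(y,z)\in\mathbb R^m\times Z$, the set $S$ is the product of $[-1,1]^m$ and a box in $Z$, and
$$h(y,z)=z+\sigma F(y,z)\,q,\tag{13}$$
where $F$ is Lipschitz on $S$ and $\sigma>0$. We write $(a,b)=\sigma(\alpha,\beta)$ and consider the neighborhood of the origin given by
$$|\alpha|\le1/4,\qquad|\beta|\le1/2.\tag{14}$$
Then $h_{a,b}=z+\sigma F_{\alpha,\beta}\,q$, where $F_{\alpha,\beta}:=F+\frac\beta2|\cdot|^2-\langle\alpha,\cdot\rangle$. We take $\sigma$ so small that $\sigma F_{\alpha,\beta}$ is $\frac12$-Lipschitz on $S$ for all these parameters. In each example the Lipschitz constant of $F$ is bounded in terms of $m$ and $p$, so $\sigma$ can be fixed before the remaining choices are made.

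**Lemma 5.1.** *In this setting, let $V(z):=\min_yF_{\alpha,\beta}(y,z)$ and $x=(y,z)\in S$.*

(a) *If $x\in\mathrm E(h_{a,b},S,D)$, then $F_{\alpha,\beta}(x)=V(z)$.*

(b) *If $\varepsilon>0$ and $\sigma(F_{\alpha,\beta}(x)-V(z))\le\varepsilon/2$, then $x\in\mathrm{He}(h_{a,b},S,B_\xi,\varepsilon)$.*

**Proof.** Part (a) is clear, since otherwise $x$ is dominated by a point with the same $z$.

(b) By (1), $D\subset\{\zeta+tq:\zeta\in Z,\ t\ge|\zeta|\}$. Hence $D':=\{\zeta+tq:\zeta\in Z,\ t\ge|\zeta|/2\}$ belongs to $\mathcal G$, and each $c\in B_\xi$ has the form $z_c+q$ with $|z_c|\le1$. For $x'=(y',z')\in S$, write
$$h_{a,b}(x')-h_{a,b}(x)+\varepsilon c=\zeta+tq,\qquad\zeta=z'-z+\varepsilon z_c .$$
As $\sigma V$ is $\frac12$-Lipschitz, we have $t\ge\varepsilon/2-|z'-z|/2\ge-|\zeta|/2$. Thus $\zeta+tq\notin-\operatorname{int}D'$. □

The next two proofs share some notation. Let $\alpha'$ be the $y$-component of $\alpha$, and put $\omega:=1+\beta\in[\frac12,\frac32]$ and $y_*:=\alpha'/\omega$, so that $|y_*|\le\frac12$. Up to terms that do not depend on $y$,
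$$\tfrac12|y|^2+\tfrac\beta2|x|^2-\langle\alpha,x\rangle=Q(y):=\tfrac\omega2|y-y_*|^2 .$$

Given integers $L_k\ge2$, $k\ge1$, let $N_k:=L_k^{p-1}$, and let $z_{k,j}$, $0\le j<N_k$, enumerate the grid
$$4^{-k}\big((1,\dots,1)+L_k^{-1}\{0,\dots,L_k-1\}^{p-1}\big)\subset[0,1]^{p-1}.$$
The point $z_{k,j}$ is at distance at least $4^{-k}/L_k$ from every other point of these grids, and at least $4^{-k}/2$ from the points of the other levels.

We also use an elementary fact. Given $\rho>0$, an integer $N\ge2$ and $t_*\in\mathbb R$, there exist $j\in\{0,\dots,N-1\}$ and $\lambda\in\rho(\mathbb Z+j/N)$ such that $0<\lambda+\rho/2-t_*\le\rho/N$. For this choice, $\lambda$ is the unique point of $\rho(\mathbb Z+j/N)$ nearest to $t_*$, and
$$(\lambda+\rho-t_*)^2-(\lambda-t_*)^2\le2\rho^2/N.\tag{15}$$

**Theorem 5.2.** *Let $n\ge p$, and let $\psi:(0,\infty)\to(0,\infty)$ satisfy $\psi(\varepsilon)=o(\varepsilon^{1/(p+1)})$ as $\varepsilon\downarrow0$. There is a problem in $\mathbb R^n$ that fulfils the assumptions of Theorem 4.2 and such that*
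$$\limsup_{\varepsilon\downarrow0}\frac{e_0(h_{a,b},\varepsilon)}{\psi(\varepsilon)}=\infty$$
*for every $(a,b)$ in a neighborhood of the origin.*

**Proof.** We may assume $n=p$, since further variables can be fixed at zero. Take $m=1$, $S=[-1,1]\times[0,1]^{p-1}$ and $\rho_k:=4^{-k-1}/L_k$. Define
$$S_0:=\bigcup_{k,j}\rho_k(\mathbb Z+j/N_k)\times\{z_{k,j}\},\qquad F(x):=\tfrac12y^2+\operatorname{dist}^2(x,S_0).$$
The function $|x|^2-\operatorname{dist}^2(x,S_0)$ is finite and convex on $X$, as a supremum of affine functions. Hence (13) fulfils the assumptions of Theorem 4.2.

Fix $(\alpha,\beta)$ as in (14) and $k\ge1$. Write $\rho=\rho_k$, and choose $j$ and $\lambda$ as in (15), for $N=N_k$ and $t_*=y_*$.

Suppose that $|z-z_{k,j}|\le\rho$. The other grid points are at distance at least $3\rho$ from $z$. So the distance from $(y,z)$ to $S_0$ is attained on the line through $z_{k,j}$, and up to terms that do not depend on $y$,
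$$F_{\alpha,\beta}(y,z)=\min_{\lambda'\in\rho(\mathbb Z+j/N_k)}\{Q(y)+(y-\lambda')^2\}.$$
The function in braces has the unique minimizer $y_{\lambda'}:=(\omega y_*+2\lambda')/(\omega+2)$, and its minimum is $\frac\omega{\omega+2}(\lambda'-y_*)^2$. Therefore $y_\lambda$ is the unique minimizer of $F_{\alpha,\beta}(\cdot,z)$. Both $y_\lambda$ and $y_{\lambda+\rho}$ belong to $[-1,1]$, and $y_{\lambda+\rho}-y_\lambda\ge\rho/2$.

Let $x_k:=(y_{\lambda+\rho},z_{k,j})$. By Lemma 5.1(a),
$$\operatorname{dist}(x_k,\mathrm E(h_{a,b},S,D))\ge\rho_k/2 .$$
By (15), $F_{\alpha,\beta}(x_k)-V(z_{k,j})\le\rho_k^2/N_k$. Thus, by Lemma 5.1(b), $x_k\in\mathrm{He}(h_{a,b},S,B_\xi,\varepsilon_k)$, where
$$\varepsilon_k:=2\sigma\rho_k^2/N_k=2\sigma\,4^{(k+1)(p-1)}\rho_k^{p+1}.$$
The coefficient of $\rho_k^{p+1}$ does not depend on $L_k$. So we can choose $L_k$, independently of $(a,b)$, so large that $\psi(\varepsilon_k)\le\rho_k/k$. Since $\varepsilon_k\to0$, the proof is complete. □

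The following result shows that Theorem 4.2 does not extend to Lipschitz objectives.

**Theorem 5.3.** *Let $\nu>1/(2p)$. There exist $n$, a box $S\subset\mathbb R^n$ and a Lipschitz mapping $h:S\to\mathbb R^p$ such that*
$$\limsup_{\varepsilon\downarrow0}\ \varepsilon^{-\nu}e_0(h_{a,b},\varepsilon)=\infty$$
*for every $(a,b)$ in a neighborhood of the origin.*

**Proof.** Choose $m\ge2$ such that $\tau:=1+2(p-1)/(m-1)<2p\nu$, and let $S=[-1,1]^m\times[0,1]^{p-1}$. Put
$$\rho_k:=(4^{-k}/L_k)^{1/2},\qquad l_k:=\lceil N_k^{1/(m-1)}\rceil,\qquad r_k:=\rho_k/l_k,$$
with $L_k$ so large that $\rho_k\le4^{-k}/8$. As $N_k\le\rho_k^{-2(p-1)}$, we have $r_k\ge\rho_k^\tau/2$.

For each $k$, take distinct vectors $w_{k,j}\in\{0,\dots,l_k-1\}^{m-1}$, $0\le j<N_k$, and define
$$\Lambda_{k,j}:=[-1,1]^m\cap\rho_k\big(\mathbb Z^m+(j/N_k,\ w_{k,j}/l_k)\big).$$
For $i\ne j$, the sets $\Lambda_{k,i}$ and $\Lambda_{k,j}$ are at distance at least $r_k$. Let
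$$F(y,z):=\tfrac12|y|^2+3m\,\inf\{|y-\lambda|+|z-z_{k,j}|:k\ge1,\ 0\le j<N_k,\ \lambda\in\Lambda_{k,j}\}.$$

Fix $(\alpha,\beta)$ as in (14). Up to terms that do not depend on $y$, the function $F_{\alpha,\beta}(\cdot,z)$ is the infimum of the functions
$$y\mapsto Q(y)+3m|y-\lambda|+3m|z-z_{k',i}|,\qquad\lambda\in\Lambda_{k',i}.\tag{16}$$
The Lipschitz constant of $Q$ on $[-1,1]^m$ is less than $3m$. Hence (16) has the unique minimizer $\lambda$, and its minimum is $Q(\lambda)+3m|z-z_{k',i}|$.

Fix $k$ and write $\rho=\rho_k$. Choose $j$ as in (15), for $N=N_k$ and $t_*$ the first coordinate of $y_*$. Let $\lambda$ be a point of $\Lambda_{k,j}$ nearest to $y_*$, and let $\lambda^+:=\lambda+(\rho,0,\dots,0)\in\Lambda_{k,j}$. All the points of $\Lambda_{k,j}$ nearest to $y_*$ have the same first coordinate, and
$$Q(\lambda)\le m\rho^2,\qquad Q(\lambda^+)-Q(\lambda)\le\tfrac32\rho^2/N_k .$$
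Put $x_k:=(\lambda^+,z_{k,j})$.

For $z=z_{k,j}$, the functions (16) with $(k',i)\ne(k,j)$ are at least $3m\rho^2$. So the minimum of their infimum over all indices is $Q(\lambda)$. By Lemma 5.1(b), $x_k\in\mathrm{He}(h_{a,b},S,B_\xi,\varepsilon_k)$, where
$$\varepsilon_k:=3\sigma\rho_k^2/N_k=3\sigma\,4^{k(p-1)}\rho_k^{2p}.$$

Now let $(y,z)$ be efficient, with $|z-z_{k,j}|\le\rho$. The function (16) associated with $\lambda$ has minimum at most $4m\rho$, whereas those with $k'\ne k$ are at least $9m\rho$. By Lemma 5.1(a), $y$ is a point of some $\Lambda_{k,i}$ that is nearest to $y_*$ within that set. If $i\ne j$, then $|y-\lambda^+|\ge r_k$. If $i=j$, then $|y-\lambda^+|\ge\rho$. Consequently,
$$e_0(h_{a,b},\varepsilon_k)\ge r_k\ge\rho_k^\tau/2 .$$
Since $\tau<2p\nu$, we can choose $L_k$ so large that $\varepsilon_k^\nu\le\rho_k^\tau/k$, and the result follows. □

In the scalar case the linear term alone produces a rate. The next example shows that this is false for $p\ge2$.

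**Example 5.4.** Let $\psi:(0,\infty)\to(0,\infty)$ be any function with $\psi(\varepsilon)\to0$ as $\varepsilon\downarrow0$. Take $m=1$, $S=[-1,1]^p$, $t_k:=4^{-k}$, $r_k:=t_k/2$ and $\delta_k\in(0,\frac12]$. Define
$$G(y):=\tfrac12y^2+\sum_{k\ge1}\big(\tfrac12+\delta_k\big)\max\{0,\ r_k^2-(y-t_k)^2\},\qquad F(y,z):=G(y)-yz_1 .$$
The intervals $I_k:=[t_k-r_k,t_k+r_k]$ are disjoint, and $F+2|\cdot|^2$ is convex. Hence (13) fulfils the assumptions of Theorem 4.2.

Let $\beta=0$ and $|\alpha|\le\frac14$. For every $z$, the function $F_{\alpha,0}(\cdot,z)$ is strictly concave on $I_k$. By Lemma 5.1(a), no efficient solution has $y\in\operatorname{int}I_k$.

On the other hand, take $z$ with $z_1=t_k-\alpha'$. Up to a constant, $F_{\alpha,0}(y,z)$ equals $G(y)-t_ky$. This function attains its minimum at the endpoints of $I_k$, and its value at $t_k$ exceeds the minimum by $\delta_kr_k^2$. By Lemma 5.1(b),
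$$e_0(h_{a,0},\varepsilon_k)\ge r_k,\qquad\varepsilon_k:=2\sigma\delta_kr_k^2 .$$
If $\delta_k$ is so small that $\psi(\varepsilon_k)\le r_k/k$, then
$$\limsup_{\varepsilon\downarrow0}\frac{e_0(h_{a,0},\varepsilon)}{\psi(\varepsilon)}=\infty$$
for every $a$ in a neighborhood of the origin.

**Remark 5.5.** Three questions are not settled here. We do not know whether the logarithmic factor can be removed, nor the best exponent for continuous problems in a fixed dimension $n$. Moreover, Example 5.4 concerns only linear perturbations in the direction $q$. We do not know whether the full family $h-T$, with $T:X\to Y$ linear, yields a rate for nonconvex nonsmooth problems.
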